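# NEARLY TIGHT BOUNDS FOR MONOTONE PROXIMITY-BASED BARRIER UPDATES IN A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The infeasible interior-point algorithm of Asadi, Mansouri and Zangiabadi computes its barrier update $\theta$ as a nonincreasing function of the current proximity $\delta$. From a start that dominates an optimal solution, it reduces the gap and the residuals by the factor $\exp(-L)$ in $O(nL)$ iterations. We determine how much a better function can gain. We allow $\theta$ to be computed with a fixed, arbitrarily small relative error, require the iterates to stay in the prescribed neighborhood, and take the worst case over problems and errors. An explicit function gives
$$O\big(\sqrt n\;2^{\sqrt{(\log_2n)/2}}\,L\log^3n\big)$$
iterations. For $8\ln n\le L\le\sqrt n/2$, this is optimal up to a power of $\log n$ among all nonincreasing functions whose logarithm has Lipschitz constant at most $\exp(L/4)$. If the algorithm's modified search direction is replaced by the classical Newton direction, every such function needs $\Omega(n^{2/3}L/\log^5n)$ iterations.

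*Key words and phrases.* Linear optimization, infeasible interior-point method, adaptive updating, lower bound.

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) reduce the residuals and the duality gap together. To our knowledge, the best published bound for methods that follow the usual infeasible central path is $O(nL)$ iterations for a reduction by $\exp(-L)$. It goes back to Mizuno [9], and Roos [11, 12] attained it with full Newton steps. Recent extensions are still linear in $n$ [6]. The self-dual embedding [16] gives $O(\sqrt nL)$, but follows a different path. Roos conjectured that his analysis could be improved by a factor $\sqrt n$, and Gu and Roos [4] refuted the conjecture.

This leaves open what a variable barrier update $\theta$ can achieve. Building on [7, 8], Asadi, Mansouri and Zangiabadi [2] combined two devices. They compute $\theta=f(\delta)$ from the current proximity $\delta$ alone, with $f$ nonincreasing. They also use a modified direction of the type introduced in [17], which near the path only halves the centrality error. Their $\theta$ remains of order $1/n$.

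In this paper, we keep their algorithm and optimize over $f$. We require $f$ to tolerate a fixed relative error in $\theta$, as the rule of [2] does. For $8\ln n\le L\le\sqrt n/2$, and under a weak Lipschitz condition, we show that the best nonincreasing $f$ needs
$$\sqrt n\;2^{\sqrt{(\log_2n)/2}}\,L$$
iterations in the worst case, up to a power of $\log n$. So changing one formula improves the bound to $n^{1/2+o(1)}L$, but no such change gives $\sqrt nL\log^{O(1)}n$. For the classical direction and the same class of rules, we prove a lower bound of order $n^{2/3}L/\log^5n$. Within this class, the direction that centers more slowly is therefore polynomially faster.

The reason is that, with the modified direction, $\delta$ records the squared lengths of recent steps, and the record fades by one half per iteration. Each time $\delta$ halves, a rule can safely multiply $\theta$ by about $\delta^{-1/2}$, and by no more. Climbing from $1/n$ to about $n^{-1/2}$ takes about $\sqrt{2\log_2n}$ halvings. At that proximity, the steps can be held to a fraction $\sqrt\delta$ of their possible length.

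Earlier lower bounds, such as [1, 3, 15], rest on central paths that are hard to follow. Ours exceed the curvature integral of the path and come from the limited information available to the rule. Our curvature measure is essentially that of Sonnevend, Stoer and Zhao [14]. Bounding a path length by an energy integral appears in [10], and steering a path by repeated constraints appears in [3]. Treating step selection as a feedback loop is standard for differential equations [5].

Section 2 describes the algorithm and the class of rules. Section 3 proves the upper bound. Section 4 proves the lower bounds and ends with the main result, Theorem 4.11. Section 5 concludes.

Products, quotients, powers and logarithms of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $\|\cdot\|$ for the 2-norm, and $\Lambda=\log_2n$. Two parameters $\tau,\eta\in(0,1)$ are fixed throughout, and $n$ is sufficiently large in terms of them. Unless stated otherwise, the estimates $O(\cdot)$, $o(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\tau$ and $\eta$. Vector error terms are measured in the 2-norm.

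### 1.1. The LO problem

We consider
$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ has $n$ columns, full row rank and null space $\mathcal N$. The starting point is $(x,y,s)=(\zeta e,0,\zeta e)$. The problem is *admissible* if it has an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$. All our examples also satisfy the stronger condition $\|x^*+s^*\|\le\zeta$ stated in [2]. After dividing $b$ and $c$ by $\zeta$, we may take $\zeta=1$.

## 2. Infeasible full-Newton step IPM

### 2.1. The perturbed problems and their weighted centers

For $t\ge0$ put $\nu=\exp(-t)$, $\bar x=\nu e+(1-\nu)x^*$ and $\bar s=\nu e+(1-\nu)s^*$. The perturbed problems of [11] require the residuals to equal $\nu$ times their initial values $r_b^0=b-Ae$ and $r_c^0=c-e$. The barrier parameter is $\mu=\nu$. An iterate with variance vector $v=\sqrt{xs/\mu}$ is thus a positive solution of
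$$x\in\bar x+\mathcal N,\qquad s\in\bar s+\mathcal N^\perp,\qquad xs=\nu v^2.\tag{1}$$
Since $\bar x,\bar s>0$, this system has exactly one positive solution for every $v>0$ [13]. It is smooth in $(t,v)$ by the implicit function theorem. The central path is given by $v=e$. As in [2], the proximity is $\delta=\|z\|$, where $z=v-e$. We only consider points with $\delta\le\tau$.

Let $Q$ be the projection onto $x^{-1}\mathcal N$ along $s^{-1}\mathcal N^\perp$, and let $\bar Q=I-Q$. These projections are orthogonal for the norm $\|h\|_v=\|vh\|$, so their 2-norms are $O(1)$. The vectors $u=-\partial_t\ln x$ and $w=-\partial_t\ln s$ satisfy
$$u+w=e,\qquad xu\in\nu(e-x^*)+\mathcal N,\qquad sw\in\nu(e-s^*)+\mathcal N^\perp.\tag{2}$$
Define
$$g=uw,\qquad\gamma=\|g\|,\qquad K=K(t,v)=\sqrt{1+\gamma}.$$
From $u+w=e$ we get
$$g\le e/4,\qquad\max(\|u\|_\infty,\|w\|_\infty)\le1+\sqrt\gamma\le2K.\tag{3}$$

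### 2.2. Two search directions

For $\omega\in\{0,1\}$ consider
$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu v^\omega-xs.\tag{4}$$
The *modified direction* of [2] is $\omega=1$, and the *classical direction* is $\omega=0$. By (2), the solution is
$$\frac{\Delta x}x=-\theta u+Qr,\qquad\frac{\Delta s}s=-\theta w+\bar Qr,\qquad r=(1-\theta)(v^{\omega-2}-e).\tag{5}$$
A superscript $+$ marks values after the full step and the update $\nu^+=(1-\theta)\nu$. Then
$$(v^+)^2=v^\omega+\frac{v^2\pi}{1-\theta},\qquad\pi:=\frac{\Delta x\,\Delta s}{xs}.\tag{6}$$
We measure the length of the step by $p=\theta K$.

### 2.3. Description of the algorithm

A *rule* is a continuous nonincreasing function $f:[0,\tau]\to(0,1)$. It may depend on $n,L,\omega,\tau,\eta$, but not on the problem.

**Figure 1: The algorithm with rule $f$**

> $x:=e$; $y:=0$; $s:=e$; $\mu:=\nu:=1$;
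> **while** $\nu>\exp(-L)$ **do**
> &emsp;compute $\delta$ and take any $\theta\in[(1-\eta)f(\delta),\,f(\delta)]$;
> &emsp;solve (4) and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$;
> &emsp;multiply $\mu$ and $\nu$ by $1-\theta$;
> **end**

The tolerance $\eta$ models inexact evaluation of the rule. In [2], for example, $f(\delta)$ is a root of a polynomial of degree six. A *run* is an execution with any allowed choices of $\theta$. The rule is *safe* if, in every run on every admissible problem, all iterates satisfy $x,s>0$ and $\delta\le\tau$.

Since $x^Ts\asymp n\nu$, an $\varepsilon$-solution in the original scaling corresponds to $L=\ln(\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}/\varepsilon)+O(1)$.

## 3. Analysis of the algorithm

### 3.1. The effect of one full step

**Lemma 3.1.** *Let a prime denote the derivative with respect to $v$ in a direction $h$. Then*
$$\|(\ln x)'\|\lesssim\|h\|,\qquad\|g'\|\lesssim K^2\|h\|,\qquad\|\partial_tg\|\lesssim K\gamma.$$
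*Consequently $x(t,v)\asymp x(t,e)$ componentwise, $K(t,v)\asymp K(t,e)$, and $1/K$ is $O(1)$-Lipschitz in $t$.*

*Proof.* By (1), $(\ln x)'=Q(2h/v)$ and $(\ln s)'=\bar Q(2h/v)$. Differentiating (2) gives $u'+u(\ln x)'\in x^{-1}\mathcal N$ and $-u'+w(\ln s)'\in s^{-1}\mathcal N^\perp$. Hence
$$u'=Q\big(w(\ln s)'\big)-\bar Q\big(u(\ln x)'\big).$$
Similarly, $\partial_tu+g\in x^{-1}\mathcal N$ and $-\partial_tu+g\in s^{-1}\mathcal N^\perp$, so $\partial_tu=(Q-\bar Q)g$. Each derivative of $g$ is $w-u$ times that of $u$, and (3) gives the estimates. The consequences follow by integration. □

**Lemma 3.2.** (a) *If the new point is positive and $\delta^+\le\tau$, then $p\lesssim1$. If also $\theta\le1/2$, then $x^+\asymp x$ componentwise.*

(b) *There is a constant $c_0>0$ such that, if $p+\delta\le c_0$, the new point is positive, $\delta^+\le\frac23\delta+p^2\le\tau$, and*
$$z^+=\tfrac\omega2z+\tfrac12\theta^2g+O\big((p+\delta)(\delta+\theta^2\gamma)\big),\tag{7}$$
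$$\|g^+-g\|\lesssim p\gamma+K^2\delta,\qquad K^+/K=1+O(p+\delta).\tag{8}$$

*Proof.* By (3) and (5), the components of $\Delta x/x$ and $\Delta s/s$ are $O(p+\delta)$, and
$$\pi=\theta^2g+O(p\delta+\delta^2).$$

In case (a), (6) gives $\|\pi\|\lesssim1$. So $p^2=\theta^2+\theta^2\gamma\lesssim1+p$, and $p\lesssim1$. The vectors $x^+/x$ and $s^+/s$ are then bounded above. For $\theta\le1/2$, their product $(1-\theta)(v^+/v)^2$ is bounded below.

In case (b), positivity is immediate. Taking the square root in (6) gives (7), and hence the bound on $\delta^+$.

For (8), first move from $(t,v)$ to $(t^+,v)$, where $t^+-t\le2\theta$. By Lemma 3.1, $K$ at most doubles on the way, and by Gronwall's inequality $g$ changes by $O(p\gamma)$. Then move from $v$ to $v^+$. This changes $g$ by $O(K^2(\delta+\theta^2\gamma))=O(K^2\delta+p^2\gamma)$. □

### 3.2. Upper bounds for $K$

**Lemma 3.3.** *For every admissible problem, $K\lesssim n$, $K(0,e)\lesssim\sqrt n$, and*
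$$\int_0^TK(t,e)\,dt\lesssim\sqrt n\,T\qquad(T\ge1).$$

*Proof.* By Lemma 3.1 we may take $v=e$. As in [11], the identity $(x-\bar x)^T(s-\bar s)=0$ yields
$$\nu e^T(x+s)\le\bar s^Tx+\bar x^Ts=n\nu+\bar x^T\bar s\le2n\nu.$$
Put $\hat x=e-x^*$ and $\hat s=e-s^*$, which lie in $[0,1]^n$. By (2), $u=\bar Q(s\hat x)+Q(e-x\hat s)$, so $\|u\|\le\|x\|+\|s\|+\sqrt n$. Since $\gamma\le\|u\|+\|u\|^2$, the first two claims follow.

Let a subscript $\nu$ denote the derivative along the path. We have $x_\nu-\hat x\in\mathcal N$ and $s_\nu-\hat s\in\mathcal N^\perp$. Therefore
$$u^Tw/\nu=x_\nu^Ts_\nu=(\hat s^Tx+\hat x^Ts)_\nu-\hat x^T\hat s.$$
Integrating in $\nu$ and using $0\le\hat s^Tx+\hat x^Ts\le2n$ gives $\int_0^Tu^Tw\,dt\ge-3n$. By (3), $|g_i|\le\frac12-g_i$, so $\gamma\le n/2-u^Tw$. Thus $\int_0^TK^2dt\lesssim nT$, and the Cauchy–Schwarz inequality finishes the proof. □

### 3.3. Value for $\theta$

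In this subsection $\omega=1$. Put $J=\sqrt{2\Lambda+1}-1$ and $\delta_*=2^{-J}\Lambda^{-6}$. Let $j(\delta)$ be $\log_2(\Lambda^{-6}/\delta)$ truncated to $[0,J]$, and define
$$f^*(\delta)=\frac{2^{j(\delta)^2/4}}{n\Lambda^3}.\tag{9}$$
This is a rule, and $\ln f^*$ has Lipschitz constant at most $J/(2\delta_*)\le n$. Since $J^2+2J=2\Lambda$, we have $f^*(\delta)=\sqrt{\delta_*/n}$ for $\delta\le\delta_*$.

The next lemma shows that the two main terms of (7) cannot cancel. Subscripts count iterations, and $\hat\delta=\max(\delta,\delta_*)$.

**Lemma 3.4.** *If $\theta_i\le n^{-1/2}$ and $p_i+\delta_i\le\Lambda^{-2}$ for all $i\le k$, then*
$$\hat\delta_{k+1}\ge\big(\tfrac12-O(1/\Lambda)\big)\hat\delta_k,\qquad p_k^2\lesssim\hat\delta_{k+1}.$$

*Proof.* Let $g^-=\max(-g,0)$, so that $\|g+g^-\|\le\sqrt n/4$ by (3). Define vectors $q_0=0$ and $q_{i+1}=\frac12(q_i+\theta_i^2g_i^-)$. They have norm at most 1. Since both summands are nonnegative,
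$$2\|q_{i+1}\|\ge\max\big(\|q_i\|,\ \theta_i^2\|g_i^-\|\big).\tag{10}$$
By (7), the errors $E_i=\|z_i+q_i\|$ satisfy $E_0=0$ and
$$E_{i+1}\le\big(\tfrac12+O(\Lambda^{-2})\big)E_i+O\big(\Lambda^{-2}\|q_{i+1}\|+n^{-1/2}\big).$$
Unroll this recursion, using $\|q_{i-l}\|\le2^l\|q_i\|$ for $l\le\Lambda$ and $\|q_{i-l}\|\le1$ for $l>\Lambda$. We get $E_i\lesssim\|q_i\|/\Lambda+n^{-1/2}$ for $i\le k+1$. Since $n^{-1/2}\le\delta_*/\Lambda$,
$$\hat\delta_i=(1+O(1/\Lambda))\max(\|q_i\|,\delta_*).$$
Both claims now follow from (10) and $p_k^2\le\theta_k^2\|g_k^-\|+n^{-1/2}$. □

**Theorem 3.5.** *For the modified direction, large $n$ and every $L\ge1$, the rule $f^*$ is safe. Every run on an admissible problem ends after $O(\sqrt n\,2^{\sqrt{\Lambda/2}}\Lambda^3L)$ iterations.*

*Proof.* We show by induction that $p_k\le\frac12\Lambda^{-2}$ and $\delta_k\le\Lambda^{-4}$. Initially $\delta_0=0$, and $p_0\lesssim\sqrt{\delta_*}\le\Lambda^{-3}$ by Lemma 3.3.

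Assume the claim up to $k$. Lemma 3.2(b) gives positivity and $\delta_{k+1}\le\Lambda^{-4}$. If $\delta_{k+1}\ge\Lambda^{-6}$, then $p_{k+1}\lesssim\Lambda^{-3}$ because $K\lesssim n$.

Otherwise write $j_k=j(\delta_k)$. Lemma 3.4 gives $j_{k+1}\le j_k+1+O(1/\Lambda)$, so $j_{k+1}^2-j_k^2\le2j_{k+1}+O(1)$. Hence
$$\theta_{k+1}/\theta_k\lesssim2^{j_{k+1}/2}=\Lambda^{-3}\hat\delta_{k+1}^{-1/2}.$$
By (8) and Lemma 3.4, $p_{k+1}\lesssim p_k\Lambda^{-3}\hat\delta_{k+1}^{-1/2}\lesssim\Lambda^{-3}$. This completes the induction and proves safety.

Next, $\sqrt{\delta_{k+1}}\le\sqrt{2/3}\sqrt{\delta_k}+p_k$. By Lemma 3.1, $K(t,e)\asymp K_k$ on $[t_k,t_{k+1}]$. Summing over the run and using Lemma 3.3,
$$\sum_k\sqrt{\delta_k}\lesssim\sum_kp_k\lesssim\int_0^{L+1}K(t,e)\,dt\lesssim\sqrt nL.$$
So $O(\sqrt{n/\delta_*}\,L)$ iterations have $\delta_k>\delta_*$. The others have $\theta_k\ge(1-\eta)\sqrt{\delta_*/n}$, so their number obeys the same bound. Finally, $\delta_*^{-1/2}\le2^{\sqrt{\Lambda/2}}\Lambda^3$. □

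## 4. Lower bounds

Throughout this section, $8\ln n\le L\le\sqrt n/2$, and $f$ is a safe rule with
$$|\ln f(\delta)-\ln f(\delta')|\le\exp(L/4)\,|\delta-\delta'|.\tag{11}$$
The rule of [2] and the rule $f^*$ both satisfy (11). Decreasing $\eta$ only removes runs, so we assume $\eta\le1/10$.

**Lemma 4.1.** *We have $f(0)\lesssim n^{-1/2}$. Hence $\theta\lesssim n^{-1/2}$ in every step.*

*Proof.* Take $b=0$, $c=0$ and $x^*=s^*=0$, and let $\mathcal N$ be spanned by $e+\sqrt n\,e_1$. At the start, (2) gives $w=Qe=(e+\sqrt n\,e_1)/2$, so $\gamma\ge(n-1)/4$. Apply Lemma 3.2(a). □

### 4.1. Two test problems

Put $\alpha=\exp(-L/2)\le n^{-4}$. Each problem is given by a vector $\ell\ne0$ with $e^T\ell=0$ and a vector $a\ge0$ with $0<\|a\|\le n^2$. We let $\ell$ span $\mathcal N$, and put $b=\alpha Aa$ and $c=0$. Then $x^*=\alpha a$, $s^*=0$ is optimal, and the problem is admissible.

With $\sigma=\alpha(\exp(t)-1)$ and $X=x/\nu$, system (1) becomes
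$$X=e+\sigma a+\xi\ell,\qquad s=v^2/X,\qquad\sum_iv_i^2\ell_i/X_i=0,\tag{12}$$
for a scalar $\xi$. Since $e\in\mathcal N^\perp$, (2) gives $w=\bar Qw$. So for every real $\kappa$,
$$w=(\sigma+\alpha)\,\frac{a+\xi_\sigma\ell}X=(\sigma+\alpha)\,\bar Q\,\frac{a+\kappa\ell}X,\tag{13}$$
where $\xi_\sigma=\partial\xi/\partial\sigma$. At the start $w=\alpha\bar Qa$, which is nonzero because $e^Ta>0$. Hence
$$0<\gamma_0\le2\alpha n^2.\tag{14}$$

On the first problem, $K$ grows to order $n$. We use it to restrict the safe rules.

**Problem I.** Let $m=n-2$, $\ell=(-1,\,1-m,\,1,\dots,1)$ and $a=e_2$.

With $\beta=(1+\sigma)/(m-1)$, the central path satisfies
$$\frac m{1+\xi}=\frac1{1-\xi}+\frac1{\beta-\xi}.\tag{15}$$
Thus $\xi$ increases from 0 along the path, and $R(t):=1/(1-\xi(t,e))$ increases from 1. When $\beta=1$ we have $R=n/4$. This happens at a time $\bar t\le\ln(n/\alpha)\le5L/8$. Let $h^\flat$ denote the vector $h$ with its first component replaced by zero.

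**Lemma 4.2.** *On Problem I, for $t\le\bar t$,*
$$1\le u_1\asymp R,\qquad\|u^\flat\|_4+\|w^\flat\|_4\lesssim n^{1/4}+R^2/n,\qquad\|Qe_1\|\lesssim R/n.$$
*In particular, $R\lesssim K\lesssim R+n^{1/4}$.*

*Proof.* For $\beta\le1$, (15) gives $m/4\le1/(\beta-\xi)\le m$. So $X_1\asymp1/R$ and $X_i\asymp1$ for $i\ge2$. By Lemma 3.1 this also holds off the path. Hence $\|\ell/X\|\asymp n$, which gives the bound on $Qe_1$.

Let $h$ be $\ell/X$ with its second component replaced by zero. Then $Qh=\chi\ell/X$, where
$$\chi=\|h\|_v^2/\|\ell/X\|_v^2\lesssim(R^2+n)/n^2,\qquad1-\chi\asymp1.$$
Taking $\kappa=1/(m-1)$ in (13) gives $w=\dot\beta\,\bar Qh$, where $\dot\beta=(\sigma+\alpha)/(m-1)\in(0,1]$. Therefore
$$w_1=-\dot\beta(1-\chi)/X_1,\qquad w_2=O(1+R^2/n),\qquad w_i=O(1)\quad(i\ge3).$$
If $R\ge2$, then $\beta\ge1/2$ and $\dot\beta\asymp1$. The claims follow from $u=e-w$ and $\|g^\flat\|\le\|u^\flat\|_4\|w^\flat\|_4$. □

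**Lemma 4.3.** *Every step on Problem I has $R^+\lesssim R$. For a step from an iterate with $R\le n/\Lambda$, put $\hat p=\theta u_1$ and $\epsilon=n^{-1/2}+R/n$. Then $0<\hat p<1$, $\hat p\le p+\theta$, $p^2\le\hat p^2+O(\epsilon)$, and*
$$(1-\delta^+)^2=(1-\hat p)\big((1-\delta)^\omega+\hat p(1-\delta)^2\big)+O(\epsilon).\tag{16}$$

*Proof.* The first claim follows from Lemmas 3.1 and 3.2(a). Since $\theta\lesssim n^{-1/2}$ and $\theta R\lesssim p\lesssim1$, Lemma 4.2 gives
$$\theta\|u^\flat\|_4+\theta\|w^\flat\|_4\lesssim\sqrt\epsilon,\qquad\|Qr\|\lesssim\epsilon+\|z^\flat\|.$$
The first estimate implies $p^2\le\hat p^2+O(\epsilon)$, and (3) gives $\hat p\le p+\theta$.

By (5), $\|\pi^\flat\|\lesssim\epsilon+\|z^\flat\|^2$. With $\bar\tau=1/(1+\sqrt{1-\tau})<1$, equation (6) yields
$$\|(z^+)^\flat\|\le\bar\tau\|z^\flat\|+O(\epsilon+\|z^\flat\|^2).$$
Now $\epsilon=o(1)$, and $\epsilon$ increases along the run. Induction from the starting point therefore shows that $z^\flat$ and $(z^+)^\flat$ are $O(\epsilon)$. Consequently
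$$\Delta x_1/x_1=-\hat p+O(\epsilon),\qquad\Delta s_1/s_1=\hat p+v_1^{\omega-2}-1+O(\epsilon).$$
Since $x_1^+\asymp x_1$, we have $\hat p<1$. By (6),
$$(v_1^+)^2=v_1^\omega-\hat p\,(v_1^\omega-v_1^2)-\hat p^2v_1^2+O(\epsilon).\tag{17}$$
If $v_1\le1$, this gives $v_1^+\le1+O(\epsilon)$. If $v_1>1$, maximizing over $\hat p$ gives $v_1^+-1\le\frac12(v_1-1)+O((v_1-1)^2+\epsilon)$. By induction, $v_1,v_1^+\le1+O(\epsilon)$. So $\delta=1-v_1+O(\epsilon)$ both before and after the step, and (17) becomes (16). □

In particular, in every run on Problem I, the last iterate with $t\le\bar t$ has $K\gtrsim n$. By Lemma 3.2(a), $f(\tau)\lesssim1/n$. We next show that $f$ is nearly this small at every fixed positive proximity.

**Lemma 4.4.** *For each fixed $d_0\in(0,\tau)$, we have $f(d_0)\le\Lambda^3/n$ once $n$ is large in terms of $d_0,\tau,\eta$.*

*Proof.* Suppose not, and choose $d_1>d_0$ with $f(d_1)=\Lambda^2/n$. Let $M$ be a large integer, depending only on $d_0,\tau,\eta$, and cut $[d_0,d_1]$ into $M$ equal intervals. One of them, $[d,d']$, has $f(d)/f(d')\ge\Lambda^{1/M}\to\infty$. Put $R_0=(f(d)f(d'))^{-1/2}$, so that $\sqrt n\lesssim R_0\le n/\Lambda^2$.

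Take the first iterate with $R\ge R_0$ in a run on Problem I. We consider only iterates reached from it in a bounded number of steps, with a bound independent of $M$ and $n$. They have $R\asymp R_0$ and $\epsilon=o(1)$, and they satisfy the following.

1. $\delta>d$. Otherwise $p\gtrsim f(d)R_0\to\infty$, contrary to Lemma 3.2(a).
2. If $\delta\ge d'$, then $\hat p\lesssim f(d')R_0=o(1)$. So $1-\delta^+=(1-\delta)^{\omega/2}+o(1)$ by (16).
3. If $\delta\le d'$, then $\hat p\ge c_2$ for every allowed $\theta$, with $c_2>0$ independent of $M$. Indeed, property 1 and (16) give $\delta-1/M<\delta^+\le\bar\tau\delta+O(\hat p)+o(1)$, and we may assume $1/M\le(1-\bar\tau)d_0/2$.

By properties 2 and 3, the value $\delta=d'$ never occurs. By properties 1 and 2, at most $j_0$ consecutive iterates have $\delta>d'$, where $j_0$ depends only on $d_0$ and $\tau$. For $\omega=0$ there are no such iterates.

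Go to an iterate with $\delta<d'$. Let its $\theta$ range over the allowed interval, and use the update $f(\delta)$ in all later steps. Each later proximity is a continuous function of $\theta$ that avoids $d'$. So there is one $j\le j_0$ such that, for all $\theta$, the next $j$ proximities exceed $d'$ and the following one lies in $(d,d')$.

The main term of (16) has derivative at most $-2\hat p(1-\tau)^2$ in $\hat p$. By property 3, the two extreme choices of $\theta$ give values of $\delta^+$ that differ by at least some $c_3>0$ independent of $M$. By property 2, each of the next $j$ steps keeps at least half of this difference, up to $o(1)$. Hence $2^{-j_0}c_3-o(1)\le1/M$, which is false for large $M$. □

On the second problem, $K$ stays of order $\sqrt n$ for a long time. We use it to produce slow runs.

**Problem II.** Let $m=\lceil n/2\rceil$. For $1\le j\le n-m$ let $\lambda_j=\lambda_1\exp(-(j-1)/\sqrt n)$, normalized by $\sum_j\lambda_j=m$. For these indices put $\ell_j=-\lambda_j$ and $a_j=\lambda_j^2$. For the last $m$ indices put $\ell_i=1$ and $a_i=0$.

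**Lemma 4.5.** *On Problem II, $K\lesssim\sqrt n$ for $t\le L$, and $K\asymp\sqrt n$ for $L/2+1\le t\le L$.*

*Proof.* By Lemma 3.1 we may take $v=e$. Equation (12) reads $\sum_j\lambda_j/X_j=m/(1+\xi)$. Its left side increases in $\xi$ and is at most $m$ at $\xi=0$, so $\xi\ge0$. If $\sigma\le\alpha$, then (13) with $\kappa=0$ gives $\|w\|\le2\alpha m^2\le1$.

Let $\sigma>\alpha$, and put
$$\rho_j=\lambda_j\sqrt\sigma=\exp(\psi_j),\qquad\Xi=\xi/\sqrt\sigma,\qquad Y_j=X_j/\rho_j=2\cosh\psi_j-\Xi.$$
The $\psi_j$ decrease in steps of $n^{-1/2}$. The last one is negative, because $\lambda_1\le n$ and $\sqrt\sigma\le\exp(\sqrt n/8)$. Equation (12) becomes
$$\sum_j1/Y_j=mS,\qquad S=(\sigma^{-1/2}+\Xi)^{-1}.$$
We have $S\le1$. This is clear if $\Xi\ge1$, and otherwise all $Y_j$ exceed 1. Hence $Y_j\ge1/m$.

Let $i$ minimize $|\psi_i|$, so that $\rho_i\le2$. By (13), $\|w\|\le2\|h\|$ for $h=\sigma(a+\lambda_i\ell)/X$. The last $m$ components of $h$ equal $\rho_iS\le2$. The others are $h_j=(\rho_j-\rho_i)/Y_j$. Since
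$$Y_j>Y_j-Y_i=|\rho_j-\rho_i|\,\big|1-\exp(-\psi_i-\psi_j)\big|,$$
we have $|h_j|\le1+1/|\psi_i+\psi_j|$. So the indices with $|\psi_i+\psi_j|\ge n^{-1/2}$ contribute $O(n)$ to $\|h\|^2$.

At most two indices $j\ne i$ remain. For these, $\psi_i$ and $\psi_j$ have opposite signs, so both are $O(n^{-1/2})$, and $|h_j|\lesssim m/\sqrt n$. Therefore $\|w\|\lesssim\sqrt n$ and $K\lesssim\sqrt n$.

Now let $t\ge L/2+1$. Then $\sigma\ge1$ and $\lambda_1\ge1$, so $\psi_1\ge0$. Hence there are consecutive indices $k,k+1$ with $|\psi_k|,|\psi_{k+1}|\le n^{-1/2}$. If $d:=2-\Xi$ is positive, then $S\ge1/3$, and
$$\frac m3\le\sum_j\frac1{\psi_j^2+d}\lesssim\frac1d+\sqrt{\frac nd}.$$
So $d\le O(1/n)$ in all cases, and $Y_k,Y_{k+1}\lesssim1/n$. By (13), $w_j=(1+\alpha/\sigma)(\rho_j-\sqrt\sigma\,\xi_\sigma)/Y_j$. Since $\rho_k-\rho_{k+1}\gtrsim n^{-1/2}$, one of $|w_k|,|w_{k+1}|$ is $\gtrsim\sqrt n$. Now apply (3). □

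### 4.2. Balanced runs

We use the tolerance to hold the iterates at the equilibrium of (7), even where it is unstable. Define
$$\varphi(\delta)=\frac{\sqrt\delta}{f(\delta)},\qquad B=\frac{(2-\omega)\,\varphi(\delta)^2}{(1-\eta/2)^2\,\gamma}.$$
The function $\varphi$ is continuous and strictly increasing. An iterate is *balanced* if $\gamma>0$, $|B-1|\le\eta/10$, and $z$ lies within distance $\eta\delta/10$ of the ray $\mathbb R_+g$. A balanced iterate has $\varphi(\delta)\asymp\sqrt\gamma$.

**Lemma 4.6.** *There is a constant $c_1\in(0,\tau)$ such that the following hold on Problems I and II.*

(a) *Some run reaches a balanced iterate with $\delta\le n^{-2}$ in $O(1)$ steps.*

(b) *At a balanced iterate with $\delta\le c_1$, every allowed $\theta$ gives $\gamma^+\asymp\gamma$. Every number in $[\delta,(1+\eta/4)\delta]$ is a possible value of $\delta^+$. Some allowed $\theta$ gives a balanced iterate.*

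*Proof.* (a) Fix $k_0$ with $2^{-k_0}\le\eta/20$, and take $k_0$ steps with $\theta=(1-\eta/2)f(0)$. By (7), (8) and (14), for $1\le k\le k_0$ the $k$th iterate has
$$g=g_0+o(\gamma_0),\qquad z=\frac{1-(\omega/2)^k}{2-\omega}\,\theta^2g_0+o(\theta^2\gamma_0),$$
where $g_0$ is the initial value of $g$. So $\delta\lesssim\alpha n\le n^{-3}$. By (11), $\ln(f(0)/f(\delta))\lesssim n\exp(-L/4)\le1/n$. These steps are therefore allowed, and the last iterate is balanced.

(b) Here $p\lesssim n^{-1/2}+\sqrt\delta$. So $\epsilon':=p+\delta$ is as small as we wish when $c_1$ is small and $n$ is large.

Write $\theta^2\gamma=(2-\omega)\chi\delta$, that is, $\chi=\theta^2/\big((1-\eta/2)^2f(\delta)^2B\big)$. Then $\chi\in[0.8,1.2]$. The largest allowed $\theta$ gives $\chi\ge1+0.8\eta$, and the smallest gives $\chi\le1-0.8\eta$. Since $K^2\delta\asymp p^2\gamma$, (8) gives $\|g^+-g\|\lesssim\epsilon'\gamma$.

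Write $z=\kappa g+h$ with $\kappa\ge0$ and $\|h\|\le\eta\delta/10$. By (7),
$$z^+=\tfrac12(\omega\kappa+\theta^2)g+\tfrac\omega2h+O(\epsilon'\delta),$$
and hence
$$\big|\delta^+/\delta-1-(1-\tfrac\omega2)(\chi-1)\big|\le\eta/10+O(\epsilon').$$
Thus $\delta^+\ge\frac34\delta$ for every allowed $\theta$. The distance from $z^+$ to $\mathbb R_+g^+$ is then at most $(\eta/20+O(\epsilon'))\delta\le\eta\delta^+/10$.

The largest $\theta$ gives $\delta^+\ge(1+\eta/4)\delta$. Since $f$ is nonincreasing, it also gives $B^+>1$. The smallest $\theta$ gives $\delta^+\le(1-\eta/4)\delta$ and $B^+<1$. The remaining claims follow from the intermediate value theorem. □

A *balanced run* starts as in (a), and then moves to a balanced iterate as long as $\delta\le c_1$.

**Corollary 4.7.** *In a balanced run on Problem II, every iterate with $L/2+1\le t<L$ has $\varphi(\delta)\asymp\sqrt n$, and hence $\theta\asymp\sqrt{\delta/n}$.*

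*Proof.* By Lemma 4.5, balanced iterates with $t<L$ have $\varphi(\delta)\lesssim\sqrt n$. By Lemma 4.4, $\varphi(c_1)\gtrsim n/\Lambda^3$. So $\delta<c_1$, and the run stays balanced. Now use the second part of Lemma 4.5. □

### 4.3. Safe rules for the modified direction

**Lemma 4.8.** *Let $\omega=1$. There is a constant $C_1$ such that, with $T(d)=\frac d2(1+\Lambda^{-1}+C_1d)$,*
$$\varphi(d)\,f(T(d))\le\Lambda^{O(1)}$$
*whenever $1/n\le d\le c_1':=\min(c_1,1/(4C_1))$ and $\varphi(d)\le n/\Lambda$.*

*Proof.* We have $d/2\le T(d)\le2d/3$. Cut $[T(d),d]$ into $M=O(1)$ intervals whose endpoints have ratio at most $1+\eta/4$. If $\varphi$ grows by a factor less than $\Lambda$ on each of them, then $\varphi(d)\le\Lambda^M\varphi(T(d))$, and the claim follows.

Otherwise take the rightmost interval on which $\varphi$ grows by a factor at least $\Lambda$. Let $d_2$ be its right endpoint, and choose $d_1$ in it with $\varphi(d_1)=\varphi(d_2)/\Lambda$. Then $\varphi(d)\le\Lambda^M\varphi(d_2)$.

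Follow a balanced run on Problem I. Balanced iterates with $\delta<d_1$ have $K\lesssim n/\Lambda$, while the run reaches $K\gtrsim n$ by time $\bar t$. So there is a first balanced iterate with $\delta\ge d_1$, and it has $t\le\bar t$. Its predecessor is balanced, because $d_1>n^{-2}$. By Lemma 4.6(b), this iterate satisfies
$$\varphi(d_1)\le\varphi(\delta)\asymp\sqrt\gamma\lesssim\varphi(d_1).$$
Hence $d_1\le\delta\le d_2$, and Lemma 4.6(b) lets us step to an iterate with $\delta=d_2$.

At that iterate $\sqrt\gamma\asymp\varphi(d_2)/\Lambda$. So the next step is short:
$$\theta^2\gamma\lesssim d_2/\Lambda^2,\qquad p\lesssim n^{-1/2}+\sqrt{d_2}/\Lambda\lesssim\Lambda^{-2}+d_2.$$
By (7), for a suitable $C_1$,
$$\delta^+\le\tfrac12d_2\big(1+O(\Lambda^{-2}+d_2)\big)\le T(d).$$
By (8), $K^+\gtrsim\varphi(d_2)/\Lambda$. The step after that must be safe, so Lemma 3.2(a) gives $f(T(d))\,\varphi(d_2)\lesssim\Lambda$. □

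**Corollary 4.9.** *Let $\omega=1$, and define $d_*$ by $\varphi(d_*)=\Lambda\sqrt n$. Then $d_*\le2^{-\sqrt{2\Lambda}}\Lambda^{O(1)}$.*

*Proof.* Let $d_0$ be the largest $d\le c_1'$ with $\varphi(d)\le n/\Lambda$. By Lemma 4.4, $\varphi(d_0)\gtrsim n/\Lambda^3$. So $d_*$ exists and $d_*<d_0$. Put $H=\log_2(1/d_*)$. We may assume $H\le\sqrt{2\Lambda}$, so that $d_*\ge1/n$.

Let $d_{j+1}=T(d_j)$, and let $i$ be the first index with $d_i\le d_*$. Since $d_j\le(2/3)^j$, we have $i\lesssim\sqrt\Lambda$ and $\prod_{j<i}(1+\Lambda^{-1}+C_1d_j)\lesssim1$. Also $d_i>d_*/2$. Hence $d_j\gtrsim2^{i-j}d_*$ for $j\le i$.

Lemma 4.8 gives $\varphi(d_{j-1})\le\Lambda^{O(1)}\varphi(d_j)/\sqrt{d_j}$ for $1\le j\le i$. Multiplying these inequalities and taking logarithms,
$$\frac\Lambda2\le\frac12\sum_{l=0}^{i-1}(H-l)+O(\sqrt\Lambda\log\Lambda)\le\frac{H^2}4+O(\sqrt\Lambda\log\Lambda).$$
Thus $H\ge\sqrt{2\Lambda}-O(\log\Lambda)$. □

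### 4.4. Safe rules for the classical direction

With the classical direction, one short step almost erases $\delta$. A steep rule can then be made to alternate between long and short steps until a long one fails.

**Lemma 4.10.** *If $\omega=0$, then $f(n^{-1/3})\le\Lambda^5n^{-2/3}$.*

*Proof.* Suppose not. Let $d$ maximize $\delta f(\delta)/\ln(1/\delta)$ on $[n^{-1/3},\tau]$. The maximum exceeds $\Lambda^4/n$, so $d=o(1)$ by Lemma 4.4. Therefore
$$f(d)\ge\frac{\Lambda^4}{nd},\qquad f(\delta)\le f(d)\,\frac d\delta\,\frac{\ln\delta}{\ln d}\quad(d\le\delta\le\tau).\tag{18}$$
On Problem I, use $\theta=f(\delta)$ when $\delta\le d$, and $\theta=(1-\eta)f(\delta)$ otherwise.

By Lemmas 3.2(a) and 4.2, an iterate with $\delta\le d$ and $t\le\bar t$ has $R\lesssim1/f(d)\le nd/\Lambda^4$. So it and its next two successors have $R\le n/\Lambda$, $t<\bar t$ and $\epsilon=o(d)$. We show that one of these successors again has $\delta\le d$. By induction the run then never reaches $\bar t$, which is impossible because $\theta\ge(1-\eta)f(\tau)>0$.

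Let $\delta_k\le d<\delta_{k+1}$. With $E=2\delta-\delta^2$, equation (16) reads
$$E^+=\hat p^2+\hat p(1-\hat p)E+o(d).\tag{19}$$
Hence $p_k^2\le\hat p_k^2+o(d)\le(2+o(1))\delta_{k+1}$. Put
$$\kappa=\frac{K_{k+1}}{K_k}\cdot\frac{\ln\delta_{k+1}}{\ln d}.$$
We claim that $\kappa\le1+\eta/4$ and $\kappa p_k\le\eta/4$. If $p_k$ is below a sufficiently small constant, this follows from (8). Otherwise $K_k\gtrsim\sqrt n$, so $K_{k+1}\lesssim K_k$ by Lemmas 4.2 and 4.3. In that case also $\delta_{k+1}\gtrsim1$. Thus $\kappa=o(1)$, and the claim follows from $p_k\lesssim1$.

By (18) and $\theta_k\ge f(d)$, we have $p_{k+1}\le(1-\eta)\kappa p_kd/\delta_{k+1}$. Using (19) and $\hat p\le p+\theta$,
$$E_{k+2}\le p_{k+1}^2+2p_{k+1}\delta_{k+1}+o(d)\le\big(2(1-\eta)+\eta/2+o(1)\big)d<2d-d^2.$$
So $\delta_{k+2}<d$, as required. □

We can now state the main result.

**Theorem 4.11.** *Fix $\tau,\eta\in(0,1)$. There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $8\ln n\le L\le\sqrt n/2$. For the direction $\omega$, let $N_\omega$ be the minimum, over all safe nonincreasing rules satisfying (11), of the largest number of iterations in a run on an admissible problem. Then, with $\Lambda=\log_2n$,*
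$$\Lambda^{-C}\ \le\ \frac{N_1}{\sqrt n\;2^{\sqrt{\Lambda/2}}\,L}\ \le\ C\Lambda^3,\qquad\qquad N_0\ \ge\ \frac{n^{2/3}L}{C\Lambda^5}.$$

*Proof.* The upper bound is Theorem 3.5. For the lower bounds, take the run of Corollary 4.7 and consider its steps with $L/2+1\le t<L$. Their updates sum to $\Omega(L)$, and each has $\theta\asymp\sqrt{\delta/n}$.

If $\omega=1$, then $\varphi(\delta)\asymp\sqrt n$ implies $\delta<d_*$. By Corollary 4.9, $\theta\le n^{-1/2}2^{-\sqrt{\Lambda/2}}\Lambda^{O(1)}$.

If $\omega=0$, then either $\delta<n^{-1/3}$ and $\theta\lesssim n^{-2/3}$, or $\theta\le f(n^{-1/3})\le\Lambda^5n^{-2/3}$ by Lemma 4.10. □

## 5. Conclusions

Within the class of Theorem 4.11, we have determined the best iteration bound of the algorithm of [2] up to a power of $\log n$. The modified direction is needed to reach it, since the classical direction is polynomially slower. The results are asymptotic, and the rule $f^*$ is not tuned for practical dimensions.

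The improvement cannot come from a one-step condition that, like the one in [2], also admits every smaller update. With arbitrarily small updates, a run on Problem I reaches $K\gtrsim n$ with arbitrarily small $\delta$. Lemma 3.2(a) then forces $f(0)\lesssim1/n$.

Our lower bounds use the monotonicity of the rule, condition (11) and a positive tolerance. They do not cover exactly evaluated rules, nonmonotone rules, or rules that use more than the current proximity. We do not know whether $2/3$ is the exact exponent for the classical direction.
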